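# Worst-Case Sensitivity of Principal Lq Support Vector Machine to the Misclassification Penalty under Normal Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Artemiou and Dong (2016) observed numerically that the principal L2 support vector machine depends less on the misclassification penalty $\lambda$ than its L1 counterpart. We determine how far this insensitivity goes when the predictors are normal. Consider the largest change, over all continuous responses, that the trace-normalized population candidate matrix can undergo once the penalty exceeds $\lambda$. For fixed $q>1$, it has exact order $\lambda^{-1/3}$ with two slices, and exact order $(\log\lambda)^{-1/2}$ with any fixed larger number of slices. For $q=1$ and an even number of slices it does not decrease at all, and the leading direction can still turn through almost a right angle. The constants do not depend on the dimension, and the upper bounds have finite-sample versions. For $q>1$, capping the normal vectors restores the bound $\lambda^{-1/3}$. We also construct two-slice problems whose L1 and L2 directions have nearly orthogonal limits as $\lambda\to\infty$.

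**Keywords and phrases:** Lower bound, regularization path, sufficient dimension reduction, tuning parameter.

## 1. Introduction

In a regression of $Y$ on a $p$-dimensional predictor $X$, a few linear combinations of the predictors often carry all the information about the response. Sufficient dimension reduction looks for a matrix $\beta$ with few columns such that

$$Y\perp\!\!\!\perp X\mid\beta^\top X. \tag{1}$$

The smallest column space for which (1) holds is the central space, and its dimension is the structural dimension (Cook, 1998). Many estimators, beginning with sliced inverse regression (Li, 1991), form a candidate matrix and report its leading eigenvectors.

Li, Artemiou and Li (2011) built the candidate matrix from the normal vectors of L1 support vector machines that separate slices of the response. Artemiou and Dong (2016) replaced the hinge loss by its $q$th power. Both methods need a misclassification penalty $\lambda$. On the basis of numerical studies, Artemiou and Dong reported that $q=2$ is less sensitive to $\lambda$ than $q=1$. They also stated that the two estimators become equivalent as $\lambda\to\infty$, and named the absence of theory for $\lambda$ as a limitation of their study.

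The dependence of a single support vector machine on its penalty has been studied for a fixed data set. Hastie et al. (2004) computed the solution path, and Gärtner, Jaggi and Maria (2012) showed that it can have exponentially many pieces. Rosset, Zhu and Hastie (2003) and Ji et al. (2020) studied limiting directions for general losses. The closest quantitative result known to us is an inequality of Wang, Wonka and Ye (2014). It implies that the sine of the angle between the solutions at penalties $\lambda<\mu$ is at most $(\mu-\lambda)/(\mu+\lambda)$. The same bound holds for every $q$ and depends only on $\mu/\lambda$. It therefore neither distinguishes L2 from L1 nor says when the solution stops moving.

In this article we address both points for normal predictors. For $q>1$, the normalized candidate matrix stabilizes uniformly over the response. The exact worst-case rate is $\lambda^{-1/3}$ for one hyperplane, and it falls to $(\log\lambda)^{-1/2}$ as soon as two hyperplanes are combined. The loss comes from the weights in the principal component step, and a small change to that step removes it. For $q=1$ and an even number of slices there is no uniform stabilization. In that case normal predictors attain the bound of Wang, Wonka and Ye in the limit of large penalties.

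## 2. Sensitivity to the misclassification penalty

Let $p\ge2$ and $H\ge2$, and let $Y$ have a continuous distribution function. For $r=1,\dots,H-1$, let $y_r$ be its $r/H$ quantile and put $\tilde Y^r=I(Y>y_r)-I(Y\le y_r)$. Write $\Sigma=\mathrm{var}(X)$ and $\ell(m)=q^{-1}\{(1-m)^+\}^q$. After dividing by $\lambda$ and absorbing $EX$ into the intercept, the objective function of Artemiou and Dong is

$$\Lambda(\psi,t)=\lambda^{-1}\psi^\top\Sigma\psi+E\,\ell\{\tilde Y^r(\psi^\top X-t)\}. \tag{2}$$

All minimizers of (2) have the same normal vector $\psi_r(\lambda)$. These vectors are equivariant under affine changes of $X$, so at the population level we standardize to $\Sigma=I_p$. Define

$$V(\lambda)=\sum_{r=1}^{H-1}\psi_r(\lambda)\psi_r(\lambda)^\top,\qquad N(\lambda)=\frac{V(\lambda)}{\operatorname{tr}V(\lambda)},\qquad \Delta(\lambda,\mu)=\tfrac12\|N(\lambda)-N(\mu)\|_*,$$

where $\|\cdot\|_*$ is the trace norm. The first term of (2) has zero gradient at $\psi=0$, so $V$ vanishes at one penalty only if it vanishes at all of them. In that case we set $\Delta=0$.

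The matrix $N$ retains the eigenvectors and eigenvalue ratios of $V$. These are all that the algorithm and the BIC criterion of Artemiou and Dong use. We have $0\le\Delta\le1$, and when both matrices have rank one, $\Delta$ is the sine of the angle between the two directions. We first record the inequality of Wang, Wonka and Ye (2014) in the present setting.

**Proposition 1** *Suppose $q\ge1$, $\Sigma=I_p$ and $E\|X\|^q<\infty$. Then $\Delta(\lambda,\mu)\le(\mu-\lambda)/(\mu+\lambda)$ for $\lambda<\mu$.*

Let $\mathcal P$ be the set of all distributions of $(X,Y)$ with $X\sim N(0,I_p)$ and $Y$ continuous. The sensitivity that remains beyond $\lambda$ is

$$S_{q,H}(\lambda)=\sup_{\mathcal P}\ \sup_{\mu,\nu\ge\lambda}\Delta(\mu,\nu).$$

**Theorem 1** *Suppose $q>1$. There are constants $c,C>0$, depending only on $q$ and $H$, such that for all $p\ge2$ and $\lambda\ge2$,*

$$c\lambda^{-1/3}\le S_{q,H}(\lambda)\le C\lambda^{-1/3}\quad\text{if }H=2,$$

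$$c(\log\lambda)^{-1/2}\le S_{q,H}(\lambda)\le C(\log\lambda)^{-1/2}\quad\text{if }H\ge3.$$

*The lower bounds also hold for the sine of the angle between the leading eigenvectors.*

The first rate balances two effects. If a normal vector has length $a\ge1$, the curvature of the loss between the margins limits its further rotation to order $a^2/\lambda$. A long normal vector also classifies with error of order $1/a$, which fixes its direction to that order. The worst case is $a\asymp\lambda^{1/3}$, and it is attained by $Y=X_1-\epsilon X_2^3$ with $\epsilon\asymp\lambda^{-1/3}$.

The second rate has a different source. Two half-spaces at angle $\theta$ can be nested up to a set of normal probability $\exp(-c/\theta^2)$. The machine does not react to that set until $\log\lambda$ is of order $\theta^{-2}$. After that, the weight in $V$ moves from one normal vector to the other.

The proofs for this section and the next are in Appendix A.

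## 3. Sample level results

Replace $\Sigma$, $E$ and $y_r$ in (2) by their sample versions, and denote the resulting quantities by $\hat\psi_r$ and $\hat\Delta$. The upper bounds in Theorem 1 use only the geometry of the predictors. They therefore hold for all response vectors at once.

**Theorem 2** *Suppose $q>1$, $n\ge2$, $X_1,\dots,X_n$ are i.i.d. $N(0,I_p)$, and $\delta_n=p\log n/n\le1/2$. There is a constant $C$, depending only on $q$ and $H$, such that the following holds with probability at least $1-1/n$. For every $(Y_1,\dots,Y_n)$ whose dividing points each leave at least $n/(2H)$ observations on both sides, and for all $\mu\ge\lambda\ge2$,*

$$\hat\Delta(\lambda,\mu)\le\begin{cases}C(\lambda^{-1/3}+\delta_n),&H=2,\\ C\{\log\min(\lambda,1/\delta_n)\}^{-1/2},&H\ge3.\end{cases}$$

For a fixed distribution and fixed penalties, the convex sample objective functions converge locally uniformly to (2), and so $\hat\psi_r\to\psi_r$. The lower bounds in Theorem 1 thus apply to the estimators as $n\to\infty$.

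The logarithmic rate is caused by long normal vectors, which suggests the following change to the algorithm.

1. Compute $\hat\psi_1,\dots,\hat\psi_{H-1}$ as before.
2. Replace $\hat\psi_r$ by $\hat\psi_r^\circ=\hat\psi_r/\max\{1,(\hat\psi_r^\top\hat\Sigma\hat\psi_r)^{1/2}\}$.
3. Take the leading eigenvectors of $\sum_r\hat\psi_r^\circ\hat\psi_r^{\circ\top}$.

Step 2 does not change the column space of the candidate matrix, and it does not inflate short normal vectors. Let $\hat\Delta^\circ$ and $\Delta^\circ$ be the sample and population distances for this capped version.

**Theorem 3** *Suppose $q>1$ and $H\ge2$. Then $\Delta^\circ(\lambda,\mu)\le C\lambda^{-1/3}$ for every distribution in $\mathcal P$ and all $\mu\ge\lambda\ge2$. Under the conditions of Theorem 2, and on the same event, $\hat\Delta^\circ(\lambda,\mu)\le C(\lambda^{-1/3}+\delta_n)$. Here $C$ depends only on $q$ and $H$.*

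## 4. Comparison with principal L1 support vector machine

The hinge loss has no curvature between the margins. Its population risk is curved only through observations on the margins, and a suitable response can remove almost all of those. The next result shows that normality then gives no improvement on Proposition 1.

**Theorem 4** *Suppose $q=1$ and $H$ is even. For every $K>1$,*

$$\lim_{\lambda\to\infty}\ \sup_{\mathcal P}\Delta(\lambda,K\lambda)=\frac{K-1}{K+1}.$$

*Consequently $S_{1,H}(\lambda)=1$ for every $\lambda>0$. Both statements remain true if the suprema are restricted to cases where the two candidate matrices have rank one.*

Theorems 1 and 4 give a precise form to the observation of Artemiou and Dong. With normal predictors and even $H$, the method stabilizes uniformly over the response if and only if $q>1$.

Their statement that L1 and L2 become equivalent was obtained by comparing two dual programs. The comparison is valid when the classes are linearly separable, but otherwise the limiting dual program is unbounded. The construction behind Theorem 4 shows how different the limits can be.

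**Corollary 1** *Let $H=2$, $q>1$ and $\epsilon>0$. There is a distribution in $\mathcal P$ for which the L1 and Lq normal vectors converge to nonzero limits as $\lambda\to\infty$, and the sine of the angle between these limits exceeds $1-\epsilon$.*

The construction is given in Appendix B.

## 5. Discussion

We have found the worst-case sensitivity of the principal Lq support vector machine to large penalties under normal predictors. For $q>1$, a guarantee that further increases change the normalized candidate matrix by at most $\epsilon$ requires $\lambda\asymp\epsilon^{-3}$ with two slices, and $\log\lambda\asymp\epsilon^{-2}$ with more. For $q=1$ and even $H$, no penalty suffices. We have not treated $q=1$ with odd $H$, nor tracked the dependence of the constants on $q$ and $H$.

The lower bounds use responses of structural dimension two that depend on $\lambda$. Their population normal vectors stay in the central space, and what changes is the direction reported first. The results do not say which penalty gives the smallest estimation error.

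Some condition on the predictors is needed even for $q>1$ and $H=2$. Let $W$ be uniform on $\{e_1,e_2,\epsilon e_1,\epsilon^2e_2\}\subset\mathbb R^2$, let $\tilde Y$ be an independent random sign, and put $X=\tilde YW$. Then $\Sigma\to I_2/4$ as $\epsilon\to0$, the intercept is zero, and (2) separates by coordinates. At $\lambda=\epsilon^{-2}$, the first coordinate of the solution has order $\epsilon^{-1}$ and the second lies in $[0,1]$. As $\lambda\to\infty$ the solution tends to $(\epsilon^{-1},\epsilon^{-2})^\top$, which is nearly orthogonal to it. The rates for other elliptical distributions remain open.

## Appendix A

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\gamma$ is the standard normal measure, and $\phi$ is its density. In this appendix $c$ and $C$ are positive constants depending only on $q$ and $H$.

Let $\Psi$ and $\tilde\Psi$ be nonzero matrices at Frobenius angle $\theta$. Then

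$$\frac12\left\|\frac{\Psi\Psi^\top}{\|\Psi\|^2}-\frac{\tilde\Psi\tilde\Psi^\top}{\|\tilde\Psi\|^2}\right\|_*\le\sin\theta\le\frac{\|\tilde\Psi-\Psi\|}{\|\Psi\|}. \tag{3}$$

For the first inequality, scale both matrices to norm one. The difference is then the symmetric part of $(\Psi-\tilde\Psi)(\Psi+\tilde\Psi)^\top$, whose trace norm is at most $\|\Psi-\tilde\Psi\|\|\Psi+\tilde\Psi\|=2\sin\theta$. The second holds because $\|\Psi\|\sin\theta$ is the distance from $\Psi$ to the line through $\tilde\Psi$.

**Proof of Proposition 1.** Let $\Psi_\lambda$ have columns $\psi_r(\lambda)$. The risk in (2), minimized over $t$, is convex in $\psi$ and has subgradient $-2\psi_r(\lambda)/\lambda$ at $\psi_r(\lambda)$. Monotonicity of subgradients gives $\langle\Psi_\lambda/\lambda-\Psi_\mu/\mu,\Psi_\mu-\Psi_\lambda\rangle\ge0$. Hence

$$(\lambda^{-1}+\mu^{-1})\langle\Psi_\lambda,\Psi_\mu\rangle\ge\lambda^{-1}\|\Psi_\lambda\|^2+\mu^{-1}\|\Psi_\mu\|^2\ge2(\lambda\mu)^{-1/2}\|\Psi_\lambda\|\|\Psi_\mu\|.$$

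Thus $\cos\theta\ge2\sqrt{\lambda\mu}/(\lambda+\mu)$, and (3) applies. □

Four lemmas are needed for the upper bounds. We treat the population and the sample together. Let $Q$ be either $\gamma$ or the empirical distribution of the predictors, with $E$ and $\Sigma$ interpreted accordingly. We use only the properties

$$\tfrac12I_p\preceq\Sigma\preceq2I_p,\qquad\gamma(A)\le2Q(A)+\delta,\qquad Q(A)\le2\gamma(A)+\delta, \tag{4}$$

where $A$ ranges over intersections of at most three half-spaces. For $Q=\gamma$ they hold with $\delta=0$.

**Lemma 1** *There is an absolute constant $C_0$ such that, if $\delta=C_0\delta_n\le1$, the empirical distribution satisfies (4) with probability at least $1-1/n$.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathbb S$, put $e=\{\log\mathbb S(2n)+\log(4/\tau)\}/n$. Each of

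$$\gamma(A)-Q(A)\le2\sqrt{e\,\gamma(A)},\qquad Q(A)-\gamma(A)\le2\sqrt{e\,Q(A)}$$

holds for all sets in the class with probability at least $1-\tau$. Here $\log\mathbb S(2n)\le3(p+1)\log(2n+1)$. Take $\tau=1/(4n)$ and use $2\sqrt{ex}\le x/2+2e$.

If $p+x\le m$, the second moment matrix of $m$ independent standard normal vectors is within an absolute multiple of $\{(p+x)/m\}^{1/2}$ of $I_p$ in operator norm, with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 4.6.1). Taking $m=n-1$ and $x=\log(4n)$ gives the bound on $\hat\Sigma$. □

**Lemma 2** *Let $G=\{u^\top x>b\}$ and $G'=\{v^\top x>b'\}$, where $u,v$ are unit vectors at angle $\theta$ and $|b|\le B$. With constants depending only on $B$:*

1. *$\gamma(G\triangle G')\ge c\sin\theta$;*
2. *if also $|b'|\le B$ and $\sin\theta>0$, then $\gamma(G\setminus G')\ge c\exp(-C/\sin^2\theta)$.*

*Proof.* Write $v^\top X=U\cos\theta+Z\sin\theta$, where $U=u^\top X$ and $Z$ are independent standard normal variables. If $b'\ge b\cos\theta$, then $G\setminus G'$ contains $\{b<U<b+\sin\theta,\ Z<-1\}$. Otherwise $G'\setminus G$ contains $\{b-\sin\theta<U<b,\ Z>1\}$. This proves part 1. For part 2, $G\setminus G'$ contains $\{b<U<b+1,\ Z<-(2B+1)/\sin\theta\}$. □

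From now on $q>1$. Put $\kappa=\min(\lambda^{1/3},1/\delta)$. Since the distances are at most one, we may assume in proving the upper bounds that $\kappa$ exceeds a large constant. In particular $\delta$ is small.

Fix one dividing point, with label $\tilde Y$. Each class has probability at least $\pi_0=1/(2H)$. Let $f(x)=au^\top x-t$ minimize (2), where $a\ge0$ and $\|u\|=1$. Put $M=\tilde Yf(X)$ and $\rho(m)=\{(1-m)^+\}^{q-1}$. For every affine function $h$ with slope $v$, the first order condition is

$$E\{\rho(M)\tilde Yh(X)\}=2\lambda^{-1}a\,u^\top\Sigma v. \tag{5}$$

Comparison with $f=0$ gives $qE\ell(M)\le1$. Comparing the minimizers at two penalties shows that $E\ell(M)$ is nonincreasing in the penalty and that $\psi^\top\Sigma\psi$ is nondecreasing.

**Lemma 3** *There are constants $\eta\in(0,1/2)$ and $B$, depending only on $q$ and $H$, such that at every penalty:*

1. *$E\ell(M)\le C\{(1+a)^{-1}+\delta\}$;*
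2. *for some $|b|\le B$, we have $|f|\le1-\eta$ on the slab $\{|u^\top x-b|\le w\}$, where $w=\eta/(1+a)$.*

*In particular, if $a\ge1$, then $\{f>0\}$ is a half-space with threshold $|t/a|\le B+1$ and misclassification probability at most $C(1/a+\delta)$.*

*Proof.* Taking $h=f$ in (5) gives $E\{M\rho(M)\}\ge0$. For every $m$,

$$q\ell(m)+2m\rho(m)=(1+m)\rho(m)\le2^qI(|m|<1).$$

Hence $qE\ell(M)\le2^qQ(|f|<1)\le2^q(2/a+\delta)$. Together with $qE\ell(M)\le1$, this proves part 1.

Choose $\eta$ with $(2\eta)^{q-1}\le\pi_0/4$, and let $s=Q(f>-1+2\eta)$. Where $f\le-1+2\eta$, we have $\rho(M)\ge1$ if $\tilde Y=1$, and $\rho(M)\le\pi_0/4$ if $\tilde Y=-1$. Take $h=1$ in (5), and apply Hölder's inequality with $E\rho(M)^{q/(q-1)}\le1$. This gives

$$\pi_0-s\le E\{\rho(M);\tilde Y=1\}=E\{\rho(M);\tilde Y=-1\}\le\pi_0/4+s^{1/q}.$$

Therefore $s\ge(3\pi_0/8)^q$. The same bound holds for $Q(f<1-2\eta)$, so by (4) both sets have $\gamma$-measure at least $c$. For a constant $B$ it follows that $aB-t>-1+2\eta$ and $-aB-t<1-2\eta$. Thus $|ab-t|\le1-2\eta$ for some $|b|\le B$, which proves part 2. □

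The next lemma uses the curvature on this slab. For large $a$ it has order $a^{-3}$ along $u$ and $a^{-1}$ across $u$, as in logistic regression with normal design (Kuchelmeister and van de Geer, 2024; Chardon, Lerasle and Mourtada, 2024). Bounding a surrogate risk by the mass of a slab, as in Lemma 3, is related to the soft margins of Frei, Cao and Gu (2021).

**Lemma 4** *Let $\mu>\lambda$, and write $v=\psi(\mu)-\psi(\lambda)=\alpha u+v_\perp$ with $v_\perp\perp u$. There is a constant $c_1$ such that, if $1+a\le c_1\kappa$, then*

$$\|v_\perp\|\le Ca(1+a)^2/\lambda,\qquad\|v\|\le Ca(1+a)^3/\lambda\le a/2.$$

*Proof.* Let $f+h$ be the minimizer at $\mu$. Subtracting the two versions of (5) gives

$$E[\{\rho(M)-\rho(M+\tilde Yh)\}\tilde Yh]=2(\lambda^{-1}-\mu^{-1})a\,u^\top\Sigma v-2\mu^{-1}v^\top\Sigma v\le4a\|v\|/\lambda. \tag{6}$$

The integrand is nonnegative. Since $\rho'\le-c$ on $[-1+\eta/2,1-\eta/2]$, it is at least $c|h|\min(|h|,1)$ on the slab of Lemma 3, whatever the label.

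Write $h(x)=h_0+\alpha(u^\top x-b)+v_\perp^\top x$, and put $\sigma=|h_0|+|\alpha|w+\|v_\perp\|$. Choose signs $s_1,s_2$ with $s_2h_0\ge0$ and $s_1s_2\alpha\ge0$. On the subset

$$A=\{w/2\le s_1(u^\top x-b)\le w,\quad s_2v_\perp^\top x\ge\|v_\perp\|\}$$

of the slab, we have $|h|\ge\sigma/2$. Also $\gamma(A)\ge cw$ and $\delta\le c_1w/\eta$. So (4) gives $Q(A)\ge cw$ when $c_1$ is small.

As $\|v\|\le\sigma/w$, inequality (6) yields $cw\sigma\min(\sigma,1)\le4a\sigma/(\lambda w)$. That is,

$$\min(\sigma,1)\le Ca(1+a)^2/\lambda.$$

For small $c_1$ the right side is below one, and so it bounds $\sigma$. The claims follow from $\|v_\perp\|\le\sigma$, $\|v\|\le\sigma/w$ and $\kappa^3\le\lambda$. □

**Proof of the upper bounds in Theorems 1 and 2.** We first show that for every $r$ with $\psi_r(\lambda)\ne0$,

$$\sin\angle\{\psi_r(\lambda),\psi_r(\mu)\}\le C/\kappa,\qquad\mu\ge\lambda. \tag{7}$$

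If $1+a\le c_1\kappa$, Lemma 4 bounds the sine by $2\|v_\perp\|/a\le C\kappa^2/\lambda\le C/\kappa$. Otherwise $a\ge1$, and by Lemma 3 the risk at $\lambda$ is at most $C/\kappa$. The risk at $\mu$ is no larger. The two fitted half-spaces therefore differ on a set of $Q$-measure at most $C/\kappa$. By (4) the same holds for $\gamma$, and part 1 of Lemma 2 gives (7). This settles $H=2$.

For $H\ge3$, let $a_r=\|\psi_r(\lambda)\|$. If every $a_r\le\kappa^{1/2}$, Lemma 4 gives $\|\psi_r(\mu)-\psi_r(\lambda)\|\le Ca_r\kappa^{-3/2}$. Then $\Delta(\lambda,\mu)\le C\kappa^{-3/2}$ by (3).

Otherwise fix $j$ with $a_j>\kappa^{1/2}$. Let $G_*$ be its fitted half-space at $\lambda$, with unit normal $u_*$, and let $\nu\in\{\lambda,\mu\}$. Monotonicity of $\psi^\top\Sigma\psi$ and (4) give $\operatorname{tr}V(\nu)\ge\kappa/4$. Hence the vectors with $\|\psi_r(\nu)\|<\kappa^{1/4}$ have total weight at most $4H\kappa^{-1/2}$ in $N(\nu)$.

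Each remaining vector defines a half-space $G$ that misclassifies $\tilde Y^r$ with probability at most $C\kappa^{-1/4}$. The events $\{\tilde Y^r=1\}$ and $\{\tilde Y^j=1\}$ are nested. So one of $G\setminus G_*$ and $G_*\setminus G$ has $Q$-measure, and hence $\gamma$-measure, at most $C\kappa^{-1/4}$. Part 2 of Lemma 2 gives $\sin\angle\{\psi_r(\nu),u_*\}\le C(\log\kappa)^{-1/2}$.

It follows that $\|N(\nu)-u_*u_*^\top\|_*\le C(\log\kappa)^{-1/2}$ for both values of $\nu$, so $\Delta(\lambda,\mu)\le C(\log\kappa)^{-1/2}$. Take $\delta=0$ for Theorem 1, and use Lemma 1 for Theorem 2. □

**Proof of Theorem 3.** If $a_r\ge2$, both capped vectors lie on the ellipsoid $\psi^\top\Sigma\psi=1$. By (7) and (4), they differ up to sign by at most $C/\kappa$.

If $a_r<2$, Lemma 4 gives $\|\psi_r(\mu)-\psi_r(\lambda)\|\le Ca_r/\lambda$. Capping is a projection in the $\Sigma$-norm and is therefore Lipschitz. Moreover $\|\psi_r^\circ(\lambda)\|\ge a_r/3$.

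In both cases $\|\pm\psi_r^\circ(\mu)-\psi_r^\circ(\lambda)\|\le C\|\psi_r^\circ(\lambda)\|/\kappa$ for a suitable sign. Signs do not affect the candidate matrix, so (3) completes the proof. □

**Proof of the lower bounds in Theorem 1.** Since $S_{q,H}$ is nonincreasing, it suffices to consider large $\lambda$. The responses below depend only on $X_1$, $X_2$ and independent noise. By symmetry and uniqueness, the other coordinates of the normal vectors vanish, so we take $p=2$.

*The case $H=2$.* Let $Y=X_1-\epsilon X_2^3$. The distribution is invariant under $(X,Y)\mapsto(-X,-Y)$, so we may set $t=0$. Write $\psi=(\alpha/\epsilon,\beta)^\top$ and $\lambda=1/(k\epsilon^3)$. The substitution $x_1=\epsilon s$ gives

$$\frac{\Lambda(\psi,0)}{\epsilon}=k(\alpha^2+\epsilon^2\beta^2)+\iint\ell\{\operatorname{sign}(s-z^3)(\alpha s+\beta z)\}\phi(\epsilon s)\phi(z)\,ds\,dz.$$

Fix $k$ and let $\epsilon\to0$. For $\alpha>0$, monotone convergence and integration in $s$ give the limit

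$$F_k(\alpha,\beta)=k\alpha^2+\frac{\phi(0)}{\alpha}E\,g(\alpha Z^3+\beta Z),\qquad g(x)=\frac{\{(1+x)^+\}^{q+1}+\{(1-x)^+\}^{q+1}}{q(q+1)},$$

where $Z\sim N(0,1)$. The second term of $F_k$ is convex, being a limit of convex functions. The function $g$ is strictly convex, and $g\ge g(0)>0$. Hence $F_k$ tends to infinity at the boundary of $\{\alpha>0\}$ and at infinity, and it has a unique minimizer $(\alpha_k,-\alpha_kb_k)$. By convexity, the minimizers for $\epsilon>0$ converge to it. Thus the normal vector is proportional to $(1,-\epsilon b_k+o(\epsilon))^\top$.

We claim that $b_k$ is not constant in $k$. Suppose $b_k\equiv b$, and put $D=Z^3-bZ$. The first order condition in $\beta$ is

$$E\{g'(\alpha_kD)Z\}=0. \tag{8}$$

As $k\to\infty$ we have $k\alpha_k^2\le F_k(k^{-1/3},0)=O(k^{1/3})$, so $\alpha_k\to0$. On the whole real line,

$$g'(x)=2x+\tfrac13(q-1)(q-2)x^3+O(|x|^5+|x|^{q+5}).$$

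The linear term in (8) forces $E(DZ)=0$, so $b=3$. Then $E(D^3Z)=324$, and the cubic term contradicts (8) unless $q=2$.

For $q=2$, we have $g'(x)-2x=\operatorname{sign}(x)\{(|x|-1)^+\}^2/2$. If $\alpha_k<1/2$, then $|\alpha_kD|>1$ implies $|Z|>2$, and hence $DZ>0$. The left side of (8) is then positive, which is again a contradiction.

Choose $k_1>k_2$ with $b_{k_1}\ne b_{k_2}$. Given $\lambda$, set $\epsilon=(k_1\lambda)^{-1/3}$ and $\mu=\lambda k_1/k_2$. Then $\Delta(\lambda,\mu)=\epsilon|b_{k_1}-b_{k_2}|+o(\epsilon)\ge c\lambda^{-1/3}$.

*The case $H\ge3$.* Let $z_r$ be the $r/H$ quantile of $N(0,1)$, and let $u=(\cos\theta,\sin\theta)^\top$ for a small $\theta>0$. Define

$$A_1=G_1=\{u^\top x>z_1\},\qquad G_r=\{x_1>d_r\},\quad A_r=A_1\cap G_r\quad(r\ge2),$$

where $d_r$ is chosen so that $\gamma(A_r)=1-r/H$. Put $Y=\sum_rI(X\in A_r)+U$, with $U$ independent and uniform on $(0,1)$. The sets $A_r$ are nested, so $\tilde Y^r=1$ exactly when $X\in A_r$.

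As $\theta\to0$, we have $d_r\to z_r>z_1$ for $r\ge2$. On $G_r\setminus A_r$ it follows that $x_2\sin\theta\le z_1-d_r\cos\theta\le-c$. Hence $\gamma(G_r\setminus A_r)\le\exp(-c/\theta^2)$. Take $\theta=c_2(\log\lambda)^{-1/2}$, with $c_2$ so small that this measure is at most $\lambda^{-2(q+1)/3}$.

Evaluate (2) at $\lambda^{1/3}$ times the signed distance to the boundary of $G_r$. The first term equals $\lambda^{-1/3}$, and the risk outside $G_r\setminus A_r$ is at most $\lambda^{-1/3}$. By the Cauchy–Schwarz inequality, the risk on $G_r\setminus A_r$ is at most $C\lambda^{q/3}\lambda^{-(q+1)/3}$. So the minimum of (2) is at most $C\lambda^{-1/3}$, and in particular $a_r=\|\psi_r(\lambda)\|\le C\lambda^{1/3}$.

Part 2 of Lemma 3 bounds the risk below by $c/(1+a_r)$, so also $a_r\ge c\lambda^{1/3}$. By part 1 of Lemma 2, the sine of the angle between $\psi_r(\lambda)$ and the normal of $G_r$ is at most $C\lambda^{-1/3}$. Therefore

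$$N(\lambda)=\tau uu^\top+(1-\tau)e_1e_1^\top+O(\lambda^{-1/3}),\qquad c\le\tau\le1-c. \tag{9}$$

Now fix the distribution and let $\mu\to\infty$. Since $A_1=G_1$, the same argument shows that $\|\psi_1(\mu)\|\to\infty$ with limiting direction $\pm u$. For $r\ge2$, the vector $\psi_r(\mu)$ stays bounded. Otherwise Lemma 3 would give half-spaces with bounded thresholds that converge to $A_r$ in measure. This is impossible, because $A_r$ is a wedge with nonparallel sides. Thus $N(\mu)\to uu^\top$.

For a unit vector $u_\perp\perp u$, equation (9) gives $|u_\perp^\top N(\lambda)u|\ge c\theta$. Hence $\Delta(\lambda,\mu)\ge c\theta$ for large $\mu$. Both matrices have trace one and largest eigenvalue $1-O(\theta^2)$. Each is therefore within $O(\theta^2)$ of the projection on its leading eigenvector, and the bound holds for these eigenvectors too. □

## Appendix B

Here $q=1$, and again it suffices to take $p=2$. Fix $1<k<K\le\infty$, and allow constants to depend on $k$ and $K$. Put

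$$v_1=(1,k^{-1/2})^\top,\qquad v_2=(1,k^{1/2})^\top,\qquad\text{so that}\quad\sin\angle(v_1,v_2)=\frac{k-1}{k+1}.$$

For every large $\lambda$, we construct a balanced label whose normal vector is parallel to $v_1$ at penalty $\lambda$ and to $v_2$ at penalty $K\lambda$. An infinite penalty means that the first term of (2) is dropped.

*Reduction to two equations.* Let $0\le\omega\le2$ satisfy $\omega(x)+\omega(-x)=2$, and set $P(\tilde Y=1\mid X=x)=\omega(x)/2$. Then $P(\tilde Y=1)=1/2$, and $W=\tilde YX$ has density $\omega\phi$. By symmetry $t=0$ is optimal. By convexity, $\chi_1$ and $\chi_2$ are the normal vectors at $\lambda$ and $K\lambda$ provided that

$$E(W;\chi_1^\top W<1)=\frac{2\chi_1}{\lambda},\qquad E(W;\chi_2^\top W<1)=\frac{2\chi_2}{K\lambda}. \tag{10}$$

*Two discs.* The vector $v_0=v_1-v_2/K$ has positive coordinates. Let $y_0$ be its multiple whose coordinates sum to one. Then $\|y_0\|<1$ and $0<v_1^\top y_0<1<v_2^\top y_0$. Fix $R\in(\|y_0\|,1)$. Choose closed discs $B_1,B_2$ in the open set

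$$\{y:\ \|y\|<R,\quad0<v_1^\top y<1<v_2^\top y\},$$

lying strictly on opposite sides of the line spanned by $y_0$. For any $\bar y_1\in B_1$ and $\bar y_2\in B_2$, the vector $v_0$ is a combination of $\bar y_1$ and $\bar y_2$ with positive coefficients. By compactness, the same holds for all vectors in a fixed neighborhood of $v_0$, with bounded coefficients.

*The label.* Put $L=(2\log\lambda)^{1/2}/R$ and $\chi_i=v_i/L$. Define

$$T=\{\chi_1^\top x>1\}\cup\{\chi_2^\top x>1\},\qquad T_0=T\cap(-T).$$

If $v_1^\top x>L$ and $v_2^\top x<-L$, then $(k-1)x_1=kv_1^\top x-v_2^\top x>(k+1)L$. Hence $T_0\subset\{|x_1|>L\}$. As $R<1$,

$$\int_{T_0}\|x\|\,d\gamma\le C\lambda^{-1/R^2}=o\{(\lambda L)^{-1}\},\qquad\gamma(LB_j)\ge cL^2e^{-R^2L^2/2}=\frac{cL^2}{\lambda}. \tag{11}$$

The discs $LB_j$ lie in $T\setminus T_0$. For parameters $\omega_1,\omega_2\in[0,1]$ and $\xi\in\mathbb R^2$, set

$$\omega(x)=\begin{cases}\omega_j,&x\in LB_j,\\ 1,&x\in T_0,\\ 0,&x\text{ elsewhere in }T,\\ 2-\omega(-x),&x\in(-T)\setminus T_0,\\ 1+\xi^\top x\,I(\|x\|\le1),&x\notin T\cup(-T).\end{cases}$$

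Let $\bar y_j\in B_j$ be the mean of $X/L$ given $X\in LB_j$. The difference of the two equations in (10) involves only $T_0$ and the two discs. After multiplication by $\lambda L/2$, it reads

$$\sum_{j=1}^2\tfrac12\lambda L^2\gamma(LB_j)\,\omega_j\,\bar y_j=v_0+o(1).$$

By (11), the $o(1)$ term accounts for $T_0$, and it does not depend on the parameters. The choice of the discs and (11) give a solution with $0\le\omega_j\le CL^{-4}$.

It remains to satisfy the first equation in (10). Since $T\cup(-T)\subset\{\|x\|\ge cL\}$, its left side is $\xi\int_{\|x\|\le1}x_1^2\,d\gamma$ plus a term that is free of $\xi$ and tends to zero. So it has a solution $\xi\to0$. For large $\lambda$, therefore, $0\le\omega\le2$ and (10) holds.

**Proof of Theorem 4.** Let $K<\infty$ and $Y=\tilde YU$, with $U$ independent and uniform on $(0,1)$. Then $\tilde Y^{H/2}=\tilde Y$. We show that all other normal vectors vanish. This is an instance of the degeneracy of the hinge loss for unbalanced classes (Rifkin, Pontil and Verri, 1999; Chang, Park and Yan, 2026).

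By symmetry take $r>H/2$, so that $\pi(x)=P(\tilde Y^r=1\mid X=x)=(1-r/H)\omega(x)$. The subgradient condition shows that $f\equiv-1$ minimizes (2) at every penalty if some function $0\le\tau\le1$ satisfies

$$\int(1,x^\top)\,[\pi(x)-\tau(x)\{1-\pi(x)\}]\,d\gamma=0. \tag{12}$$

Set $\tau=0$ on $T\cup(-T)$. Elsewhere define $\tau$ by $\tau(1-\pi)=\pi+(\zeta_0+\zeta^\top x)I(\|x\|\le1)$. Equation (12) determines $(\zeta_0,\zeta)$, which tends to zero as $\lambda\to\infty$. Outside $T\cup(-T)$, the function $\pi$ tends uniformly to $1-r/H\in(0,1/2)$. Hence $0\le\tau\le1$ for large $\lambda$.

Thus $V(\lambda)=\chi_1\chi_1^\top$ and $V(K\lambda)=\chi_2\chi_2^\top$, so $\Delta(\lambda,K\lambda)=(k-1)/(k+1)$ for all large $\lambda$. Letting $k\uparrow K$ and using Proposition 1 gives the limit. Since $K$ is arbitrary, $S_{1,H}\equiv1$. □

**Proof of Corollary 1.** Use $Y=\tilde YU$ with $K=\infty$, and denote the running penalty by $\nu$. We may keep $t=0$. If the unpenalized risk has a minimizer, the normal vector converges as $\nu\to\infty$ to its minimizer of least norm.

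For the hinge loss, $\chi_2$ is a minimizer by (10). Suppose $\chi\ne\chi_2$ were another. The risk would be constant on the segment between them, which forces $(\chi_2^\top W-1)(\chi^\top W-1)\ge0$ almost surely. The line $\chi_2^\top x=1$ meets the open set $\{\chi_1^\top x<-1\}$ in a half-line, and $W$ has positive density on that open set. Near a point of the half-line with $\chi^\top x\ne1$, the product takes both signs. This contradiction shows that the L1 limit is $\chi_2$.

Next, the density of $W$ vanishes on $\{\chi_1^\top x>1\}\setminus T_0$. Hence (10) and (11) give

$$m:=EW=2\{v_1+o(1)\}/(\lambda L).$$

Also $E(WW^\top)=I_2$ and $\|W\|=\|X\|$. For $q>1$ and $\|\psi\|\le1$, it follows that uniformly in $\lambda$,

$$E\ell(\psi^\top W)=q^{-1}-m^\top\psi+\tfrac12(q-1)\|\psi\|^2+O(\|\psi\|^3).$$

For large $\lambda$, this risk is larger on the circle of radius $\|m\|^{5/4}$ about $m/(q-1)$ than at its center. By convexity it has minimizers, and they all lie inside the circle. The direction of the Lq limit therefore tends to that of $v_1$ as $\lambda\to\infty$. Choose $k$ with $(k-1)/(k+1)>1-\epsilon$, and then fix a sufficiently large $\lambda$. □
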